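# On the Optimal Markov Chain of IS Simulation with a Given Number of States

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the importance sampling (IS) simulation of the probability that an integer-valued, aperiodic additive functional of a finite irreducible Markov chain exceeds $cn$ after $n$ steps. The twisted Markov chain has the best variance exponent, but its relative variance grows as $\sqrt n$. We enlarge the state space by a memory with $n^\mu$ values and allow any time-homogeneous simulation chain, with any initial distribution and with the likelihood ratio taken on the enlarged space. For every rational $c$, and for almost every real $c$, in the large deviations range, the least relative second moment is $n^{\rho(\mu)+o(1)}$ with an explicit $\rho$. The function $\rho$ decreases from $1/2$ to $0$ along two line segments, and it depends on the arithmetic of $c$: the first segment has slope $-1/4$ for rational $c$ and $-3/14$ for almost every $c$. Bounded relative error takes $n^{3/2+o(1)}$ states. If the simulation chain must be stationary, a memory of polynomial size gains at most a factor of order $\sqrt{\log n}$.**

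***Index Terms*—Diophantine approximation, finite memory, importance sampling simulation, Markov chain, relative error.**

## I. Introduction

In importance sampling (IS), a small probability is estimated by drawing samples from a modified distribution and weighting them by the likelihood ratio. For the sample average of a Markov chain, Bucklew, Ney, and Sadowsky [2] showed that a twisted Markov chain (TMC) is the only simulation chain with the best exponential rate of the variance. Nakagawa [1] derived this from an identity for Kullback–Leibler divergences. His simulation chains live on the original state space, and he closes by raising the question of optimality in wider classes.

The TMC still leaves a relative variance of order $\sqrt n$. For independent summands, Blanchet, Leder, and Glynn [3] removed this factor by letting the twist depend on the time and on the running sum; see [4] for dynamic schemes for Markov chains. Such a scheme is again a time-homogeneous Markov chain, on a state space that contains a clock and a counter. We therefore ask how good the optimal simulation Markov chain is when its number of states is prescribed and the clock has to be paid for in states. We know of no published answer.

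In this correspondence, we answer the question up to a factor $n^{o(1)}$, under the lattice and range conditions of Section II. With $n^\mu$ memory states, the least relative second moment has exponent

$$\rho_1(\mu)=\max\Big\{0,\ \min\Big(\frac12,\ \frac58-\frac\mu4,\ \frac32-\mu\Big)\Big\} \tag{1}$$

if the level $c$ is rational. For almost every $c$, including all irrational algebraic numbers, the exponent is

$$\rho_2(\mu)=\max\Big\{0,\ \min\Big(\frac12,\ \frac{17}{28}-\frac{3\mu}{14},\ \frac32-\mu\Big)\Big\}. \tag{2}$$

On the first sloping segment, the optimal order is attained by a fine counter and a random clock. On the second, it is attained by an exact clock and a counter that keeps only a residue. The change occurs at $\mu=7/6$ in (1) and at $\mu=25/22$ in (2). An irrational level costs more because a chain that does not know the time must subtract $c$ from its counter at each step, and the rounding errors accumulate.

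The main work is the lower bound. It is related to the limits on time-invariant finite-memory tests of Hellman and Cover [5], and to the theorem of Aldous and Shepp [6] that the Erlang clock, which we use, is the least variable one. Charging memory separately at each time scale is an idea known from the coin problem of Braverman, Garg, and Woodruff [7]. Here time and position have to be charged together, and the estimates must apply to chains that succeed only with polynomially small probability.

Finally, we show that a stationary initial distribution, as used in [1], removes nearly all the benefit of a memory of polynomial size.

## II. Importance Sampling Simulation for Lifted Markov Chains

Let $P_0$ be an irreducible Markov chain on a finite set $\Omega$, started from its stationary distribution. For $f:\Omega\times\Omega\to\mathbb Z$, put

$$S_t=\sum_{i=1}^t f(X_{i-1},X_i),\qquad A_n=\{S_n>cn\},\qquad \alpha_n=P_0(A_n).$$

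We assume the following throughout.

- The level $c$ lies strictly between $E_{P_0}[f]$ and the largest mean of $f$ along a closed path of $P_0$.
- The pairs (length, sum of $f$) of the closed paths of $P_0$ generate the group $\mathbb Z^2$.

We say that $c$ is of *Roth type* if, for every $\epsilon>0$, the numbers $b^{1+\epsilon}|bc-a|$ with integers $a$ and $b\ge1$ are bounded away from zero. Almost all real numbers are of this type, and so are all irrational algebraic numbers [8].

Let $\lambda_\theta$ and $w_\theta$ be the Perron eigenvalue and right eigenvector of $(P_0(x'|x)e^{\theta f(x,x')})$. Fix the $\theta>0$ for which the TMC

$$P_*(x'|x)=P_0(x'|x)e^{\theta f(x,x')}\frac{w_\theta(x')}{\lambda_\theta w_\theta(x)}$$

has $E_{P_*}[f]=c$, and start $P_*$ from its stationary distribution. This is the optimal chain of [1], [2]. Write

$$Y_t=S_t-ct,\qquad V_t=(t,Y_t),\qquad s_n=\lfloor cn\rfloor+1,\qquad v_n=(n,s_n-cn).$$

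The letter $C$ denotes positive constants depending only on $P_0,f,c$.

*Theorem 1 (Local Estimates, see [9]):* For $x\in\Omega$, $s\in\mathbb Z$, and $t\ge1$,

$$P_*(S_t=s\,|\,X_0=x)\le Ct^{-1/2}e^{-(s-ct)^2/(Ct)}. \tag{3}$$

If $t\ge C$ and $|s-ct|\le2\sqrt t$, this probability is at least $1/(C\sqrt t)$. □

The lower bound and the upper bound $Ct^{-1/2}$ are consequences of the local limit theorem for finite chains. For the Gaussian factor, note that one half of the path must deviate from its mean by $|s-ct|/2$. Apply Azuma's inequality to that half and the bound $Ct^{-1/2}$ to the other. Summing (3) gives, for all integers $r$ and $q\ge1$,

$$P_*(S_t\equiv r \bmod q)\le C(q^{-1}+t^{-1/2}). \tag{4}$$

*Theorem 2 (Kolmogorov–Rogozin, see [10, Ch. III]):* Let $0<w\le\Lambda$. Suppose that, among finitely many independent real random variables, at least $m$ give probability at most $1-\eta$ to every closed interval of length $w$. Then their sum gives probability at most $C\Lambda/(w\sqrt{m\eta})$ to every interval of length $\Lambda$. □

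We now add memory. A *lift* consists of a set $\mathcal Z$ of at most $M$ elements, an initial law $u_0(z|x)$, and an update kernel $u(z'|x,z,x')$. It turns $P_0$ into the Markov chain

$$\widehat P_0(x',z'|x,z)=P_0(x'|x)\,u(z'|x,z,x')$$

with states $\xi=(x,z)$, whose first coordinate has the law $P_0$.

A *simulation Markov chain* is a time-homogeneous chain $Q$ on $\Omega\times\mathcal Z$, with any initial distribution, whose path law dominates $\widehat P_0$ on $A_n$. The IS estimate is the average of independent copies of $\mathbf 1_{A_n}\widehat P_0(\xi_0^n)/Q(\xi_0^n)$. This is the estimate of [1] applied to the lifted chain. Its relative variance per sample is $R-1$, where

$$R=\alpha_n^{-2}E_Q\Big[\mathbf 1_{A_n}\big(\widehat P_0(\xi_0^n)/Q(\xi_0^n)\big)^2\Big].$$

Denote by $R(n,M)$ the infimum of $R$ over all lifts and simulation chains. Both may depend on $n$.

Let $\mathbb P$, with expectation $\mathbb E$, be the lift of $P_*$ by the same $u_0$ and $u$. Put

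$$W_t=\frac{Q(\xi_0^t)}{\mathbb P(\xi_0^t)},\qquad W_{s,t}=\prod_{i=s+1}^t\frac{Q(\xi_i|\xi_{i-1})}{\mathbb P(\xi_i|\xi_{i-1})}.$$

Both have $\mathbb P$-expectation at most $1$.

*Lemma 1:* Within factors $C$,

$$R\asymp n\,\mathbb E\big[\mathbf 1\{S_n\ge s_n\}\,e^{-2\theta(S_n-s_n)}/W_n\big]. \tag{5}$$

*Proof:* Along every path, $\widehat P_0/\mathbb P\asymp\lambda_\theta^ne^{-\theta S_n}$. By Theorem 1, $\alpha_n\asymp\lambda_\theta^ne^{-\theta s_n}/\sqrt n$. Substitute both into the definition of $R$. □

In particular, the TMC itself has $R\asymp\sqrt n$.

## III. The Optimal Simulation Markov Chain with $M$ Memory States

### A. An Exact Clock and a Random Clock

Both constructions are Doob transforms. Suppose that the memory is frozen once it enters a certain subset of $\mathcal Z$, which it does almost surely. Let $h>0$ be a function of the frozen value, and let $H(\xi)=\mathbb E[h\,|\,\xi_0=\xi]$. Define

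$$Q(\xi_0)=\mathbb P(\xi_0)\frac{H(\xi_0)}{\mathbb Eh},\qquad Q(\xi'|\xi)=\mathbb P(\xi'|\xi)\frac{H(\xi')}{H(\xi)}.$$

Then $W_n=H(\xi_n)/\mathbb Eh$.

*Lemma 2:* For every integer $1\le q\le\sqrt n$, we have $R(n,(n+1)q)\le C\sqrt n/q$. □

*Proof:* Store $t$ and $S_t\bmod q$, and freeze them at $t=n$. Let $h=e^{-\theta r}$, where $r\in\{0,\dots,q-1\}$ is the residue of $S_n-s_n$. By (4), $\mathbb Eh\le C/q$. On $A_n$ we have $h\ge e^{-\theta(S_n-s_n)}$. The claim follows from (3) and (5). □

*Lemma 3:* Fix $1/4<\rho<1/2$, and put $T=n^{2\rho}$ and $L=\lceil(n\log n/T)^2\rceil$. Let $a$ and $b\ge1$ be integers such that $\delta=bc-a$ satisfies $|\delta|\le\min(1,b^2T/n)$. Then, for large $n$,

$$R\big(n,(L+1)\,b\lceil\sqrt n\rceil\big)\le C\sqrt T\log n. \tag{6}$$

*Proof:* The clock starts at $0$ and advances by one with probability $L/(n-T)$ at each step, independently of everything else. Let $\tau$ be the time at which it reaches $L$. The counter is

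$$K_t=bS_t-at-(\kappa_1+\dots+\kappa_t),$$

where the $\kappa_i$ are independent, equal to $\operatorname{sgn}\delta$ with probability $|\delta|$, and equal to $0$ otherwise. Thus $K_t-bY_t$ is a sum of independent centered variables with total variance at most $t|\delta|$.

Put $q=\lceil\sqrt n\rceil$. Store the clock and $K_t\bmod bq$, freeze them at $\tau$, and take

$$h=\sqrt{T/n}+\mathbf 1\{\operatorname{dist}(K_\tau/b,\,q\mathbb Z)\le2\sqrt T\log n\}.$$

By Bernstein's inequality and (3), outside an event of probability $Ce^{-(\log n)^2/C}$ we have

$$n-2T\le\tau\le n,\qquad |K_\tau/b-Y_\tau|\le\sqrt T\log n,\qquad |Y_n-Y_\tau|\le\tfrac12\sqrt T\log n. \tag{7}$$

Conditioning on $\tau$ and the $\kappa_i$ and using (4) gives $\mathbb Eh\le C\sqrt{T/n}\log n$. Hence $1/W_n\le C\log n$ on every path.

If (7) holds and $0\le S_n-s_n\le\sqrt T$, then $h\ge1$, so $1/W_n\le C\sqrt{T/n}\log n$. By (3), these paths contribute at most $C\sqrt T\log n$ to (5). The remaining paths contribute $o(1)$. □

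### B. Lemmas for the Lower Bound

A *box of scale* $\ell\ge1$ is a translate of $[0,\ell)\times[0,\sqrt\ell)$ in the $(t,y)$ plane. We shall stop the chain at a random time. Lemma 5 shows that the rest of the simulation cannot steer to $v_n$ if the state leaves the point $V$ spread over many boxes. Lemma 6 shows that a small memory does leave it so spread.

*Lemma 4 (Khas'minskii [11]):* Let $a_0,\dots,a_n\ge0$ be adapted to a filtration $(\mathcal F_t)$, and suppose that $E[\sum_{t\ge s}a_t|\mathcal F_s]\le a$ for every $s$. Then $E[\exp(\sum_ta_t/(2a))|\mathcal F_0]\le2$. □

*Proof:* We have $(\sum_t a_t)^k\le k!\sum_{t_1\le\dots\le t_k}a_{t_1}\cdots a_{t_k}$. By successive conditioning, the right side has expectation at most $k!\,a^k$. Sum the exponential series. □

*Lemma 5:* Let $\nu$ be a discrete measure on the plane that gives mass at most $\gamma\sqrt\ell$ to every box of scale $\ell$, for all $\ell\ge1$. For every initial state $\xi$,

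$$\sum_{t=0}^n\mathbb E_\xi\big[W_{0,t}\,\mathbf 1\{W_{0,t}\le n^3\}\,\nu(v_n-V_t)\big]\le C\gamma\log^2n. \tag{8}$$

*Proof:* Put $a_t=\nu(v_n-V_t)\le\gamma$ and $\|(t,y)\|=\max(1,\sqrt{|t|},|y|)$. By (3), from any state the walk $V$ makes a given displacement $v$ within $n$ steps with probability at most $C/\|v\|$. This is impossible if $\|v\|>Cn$.

A translate of $\{r\le\|v\|<2r\}$, or of its reflection, is covered by $C$ boxes of scale $r^2$. It therefore has $\nu$-mass at most $C\gamma r$. Summing over dyadic $r$ shows that Lemma 4 applies with $a=C\gamma\log n$.

Let $B=10a\log n$ and $\phi_t=a_t\mathbf 1\{a_0+\dots+a_t\le B\}$. On every path $\sum_t\phi_t\le B$. Consequently,

$$\sum_t\mathbb E_\xi[W_{0,t}\phi_t]\le E_Q\Big[\sum_t\phi_t\,\Big|\,\xi_0=\xi\Big]\le B.$$

The remaining part of (8) is at most $(n+1)n^3\gamma\,\mathbb P_\xi(\sum_ta_t>B)$. By Lemma 4, the last probability is at most $2n^{-5}$. □

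For $\epsilon>0$, put $\ell_k=n^{k\epsilon}$ and $\ell_*=n^{1-\epsilon}$. Let $\sigma$ be a geometric time on $\{1,2,\dots\}$ with mean $\ell_*$, independent of the chain.

*Lemma 6:* Let $0<\rho<\rho_1(\mu)$, or let $c$ be of Roth type and $0<\rho<\rho_2(\mu)$. The following holds for every sufficiently small $\epsilon$.

Fix $j\ge0$ with $\ell_j\le n^{2\rho}$. To each state $\xi$ assign a union $\mathcal L(\xi)$ of at most $N=n^\rho/\sqrt{\ell_j}$ boxes of scale $\ell_j$. Then

$$\mathbb P\big(V_\sigma\in\mathcal L(\xi_\sigma)\big)\to0,$$

uniformly over all such assignments and all lifts with $M\le n^\mu$. □

*Proof:* Write $\ell_j=n^\omega$ and $N=n^\beta$, so that $\beta\ge0$ and $\beta+\omega/2=\rho$. Put $\chi=0$ under the first hypothesis and $\chi=(1-2\rho)/3$ under the second. By (1) and (2), we can take $\epsilon$ so small that

$$\epsilon<\tfrac12-\rho,\qquad \mu-\tfrac32+\max(\rho,\,4\rho-1-\chi)+9\epsilon<0. \tag{9}$$

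*Step 1: Marks and pieces.* Attach independent uniform variables $U_t\in[0,1]$ to the times $t\ge1$. Call $t$ a *$k$-mark* if $U_t\le1/\ell_k$, and regard $0$ as a mark of every level. Realize $\sigma$ as the first $t\ge1$ with $U_t\le1/\ell_*$.

For $k\le j$, the $k$-marks cut $[0,\sigma]$ into *$k$-pieces*. The lengths between successive $k$-marks are independent geometric variables with mean $\ell_k$. Each $k$-mark satisfies $U_t\le1/\ell_*$ with probability $\ell_k/\ell_*$, independently of these lengths and of the chain.

The *$k$-skeleton* is the sequence of states at the $k$-marks in $[0,\sigma]$. It does not record their times. Given the $k$-skeleton, the displacements $(\Delta t,\Delta y)$ of the pieces are independent. By time homogeneity, the law of each depends only on $k$ and on the two states at its ends.

*Step 2: The last pieces can be decoded.* A *test* at level $k$, $1\le k\le j$, is a coordinate together with a width $w$. We use the following tests. The last column is explained below.

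| Test | Coordinate | Width $w$ | Levels | Exponent |
|---|---|---|---|---|
| (a) | $\Delta y$ | $\sqrt{\ell_{k-1}}$ | all | $\rho-\frac12+\epsilon$ |
| (b) | $\Delta t$ | $\ell_{k-1}$ | $k\epsilon\ge2\beta+2\omega-1+4\epsilon$ | $\beta+\omega-\frac12-\frac12k\epsilon+\frac32\epsilon$ |
| (c) | $\Delta y$ | $1/\ell_{k+1}$ | $k\epsilon\le\chi-2\epsilon$ | $\rho-\frac12+\frac32k\epsilon+\frac32\epsilon$ |

Fix a test, and put $\eta=1/\log n$ and $m=\eta\ell_*/\ell_k$. Call a pair of end states $(\xi,\xi')$ *clear* if some closed interval of length $w$ contains the tested coordinate with conditional probability at least $1-\eta$. Fix one such interval $I(\xi,\xi')$. Say that the test is *passed* if the last $k$-piece has a clear pair of end states and its coordinate lies in the corresponding interval.

We claim that

$$\mathbb P\big(V_\sigma\in\mathcal L(\xi_\sigma)\text{ and the test is not passed}\big)\to0. \tag{10}$$

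There are three cases.

First, suppose that more than $m$ pieces are not clear. The skeleton determines this event and also determines $\mathcal L(\xi_\sigma)$. The tested coordinate of $V_\sigma$ has to lie in one of at most $N$ intervals of length $\Lambda$, where $\Lambda=\sqrt{\ell_j}$ for (a) and (c), and $\Lambda=\ell_j$ for (b). By Theorem 2, the conditional probability of this is at most

$$CN\frac{\Lambda}{w}\sqrt{\ell_k/\ell_*}\,\log n.$$

The exponent of $n$ in this bound is given in the last column of the table. It is negative in every row.

Second, suppose that at most $m$ pieces are not clear and that the last piece is one of them. For each $i\le m$, the $i$th piece that is not clear ends at $\sigma$ with probability at most $\ell_k/\ell_*$. So this case has probability at most $\eta$.

Third, suppose that the last piece is clear but misses its interval. Conditioning on the skeleton shows that this has probability at most $\eta$. This proves (10).

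*Step 3: The last pieces are regular.* Let $\sigma_k$ be the last $k$-mark strictly before $\sigma$. Then $\sigma_j\le\dots\le\sigma_0=\sigma-1$. Put $d_*=\sigma_j$ and $d_k=\sigma_{k-1}-\sigma_k$.

The probability of given values of $d_*,d_j,\dots,d_1$ is $1/\ell_*$ times a product of one factor for each variable. The factor for $d_k$ is $1$ if $d_k=0$, and otherwise it is

$$(1-1/\ell_k)^{d_k-1}(1/\ell_{k-1}-1/\ell_k).$$

The factor for $d_*$ is the same with $(\ell_{k-1},\ell_k)$ replaced by $(\ell_j,\ell_*)$. Hence these variables are independent. Moreover, $d_k=0$ with probability $\ell_{k-1}/\ell_k$, and otherwise $d_k$ is geometric with mean $\ell_k$; likewise for $d_*$.

Together with (3), this shows that, with probability tending to $1$,

$$d_*\ge\ell_*/\log n,\qquad d_k\ge\ell_k/\log n\quad(1\le k\le j), \tag{11}$$

$$\sigma-\sigma_k\le\ell_k\log n,\qquad |Y_\sigma-Y_{\sigma_k}|\le\sqrt{\ell_k}\log n\quad(0\le k\le j). \tag{12}$$

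Call a level *timed* if test (b) or (c) is used there. At a timed level, passing the tests and satisfying (12) confines $\sigma-\sigma_k$ to an interval of length $\ell_{k-1}$ determined by $(\xi_{\sigma_k},\xi_\sigma)$. For (b), this is the definition.

Test (c) occurs only if $c$ is of Roth type. Suppose two different durations, both at most $\ell_k\log n$, were compatible with the same interval of length $1/\ell_{k+1}$ for $\Delta y$. Their difference would be an integer $1\le b\le\ell_k\log n$ with $|bc-a|\le1/\ell_{k+1}$ for some integer $a$. Since $k\epsilon\le1/3$, we have $\ell_{k+1}/(\ell_k\log n)^{1+\epsilon}\to\infty$. This contradicts the Roth property for large $n$. So at most one duration is possible.

*Step 4: Counting final states.* Fix a state $\zeta$. Consider the event that $\xi_\sigma=\zeta$ and that all tests and all conditions (11), (12) of levels at most $k$ hold. Let $p_k$ be the maximum over $\xi$ of its probability given $\xi_{\sigma_k}=\xi$. Thus $p_0\le1$.

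Once $\xi$ and $\zeta$ are fixed, the intervals of level $k$ are deterministic. By test (a) and by (12) at level $k-1$, the increment $Y_{\sigma_{k-1}}-Y_{\sigma_k}$ must lie in a fixed interval of length $C\sqrt{\ell_{k-1}}\log n$. Given any $d_k\ge\ell_k/\log n$, this has probability at most $n^{-\epsilon/2+o(1)}$ by (3).

At a timed level, the positive integer $d_k$ must also lie in a fixed interval of length $C\ell_{k-1}\log n$. This has probability at most $n^{-\epsilon+o(1)}$.

The Markov property at $\sigma_{k-1}$ and the independence of the $d_i$ now give

$$p_k\le n^{o(1)}\,p_{k-1}\times\begin{cases}n^{-3\epsilon/2},&k\text{ timed},\\ n^{-\epsilon/2},&\text{otherwise.}\end{cases}$$

If $J$ levels are not timed, we obtain $p_j\le n^{-3\omega/2+J\epsilon+o(1)}$.

The same argument applies to the initial segment $[0,\sigma_j]$. If $V_\sigma\in\mathcal L(\zeta)$ and (12) holds, then $V_{\sigma_j}$ lies in one of at most $N$ boxes of scale $\ell_j$, each enlarged by a factor $C\log n$. Together with $d_*\ge\ell_*/\log n$, this has probability at most $N(\ell_j/\ell_*)^{3/2}n^{o(1)}$.

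Sum over the at most $|\Omega|n^\mu$ values of $\zeta$. The number of tests is bounded, so (10) and Step 3 give

$$\mathbb P\big(V_\sigma\in\mathcal L(\xi_\sigma)\big)\le o(1)+n^{\mu+\beta-\frac32+\frac32\epsilon+J\epsilon+o(1)}. \tag{13}$$

A level that is not timed satisfies $\chi-2\epsilon<k\epsilon<2\beta+2\omega-1+4\epsilon$. Therefore,

$$J\epsilon\le\max(0,\,2\beta+2\omega-1-\chi)+7\epsilon.$$

Since $\beta\le\rho$ and $3\beta+2\omega\le4\rho$, the exponent in (13) is negative by (9). □

### C. The Least Relative Second Moment

*Theorem 3:* Under the assumptions of Section II, for every $\mu\ge0$,

$$\lim_{n\to\infty}\frac{\log R(n,\lfloor n^\mu\rfloor)}{\log n}=\begin{cases}\rho_1(\mu),&c\text{ rational},\\ \rho_2(\mu),&c\text{ of Roth type.}\end{cases} \tag{14}$$

For every other $c$, the lower limit is at least $\rho_1(\mu)$, and the limit equals $\rho_1(\mu)$ if $\mu\le1/2$ or $\mu\ge7/6$. □

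*Proof:* We begin with the upper bounds. The TMC gives the exponent $1/2$. For $\mu>1$, Lemma 2 gives $\max(0,3/2-\mu)$. Both hold for every $c$.

If $c$ is rational, apply Lemma 3 with $c=a/b$ and $\delta=0$. It attains the exponent $\rho$ with $n^{5/2-4\rho+o(1)}$ states. Any $\rho<1/2$ with $\rho>5/8-\mu/4$ is therefore attained when $1/2<\mu\le7/6$.

If $c$ is of Roth type, put $D=(n/T)^{1/3}n^\epsilon$. Dirichlet's theorem provides $1\le b\le D$ and $a$ with $|bc-a|\le1/D$. The Roth property forces $b\ge D^{1-o(1)}$, so $|bc-a|\le b^2T/n$ for large $n$. Lemma 3 then attains the exponent $\rho$ with at most

$$n^{5/2-4\rho+(1-2\rho)/3+\epsilon+o(1)}=n^{17/6-14\rho/3+\epsilon+o(1)}$$

states. Any $\rho<1/2$ with $\rho>17/28-3\mu/14$ is therefore attained when $1/2<\mu\le25/22$. In both cases $\rho>1/3$, so Lemma 3 is applicable.

For the lower bound, we may assume that the claimed exponent is positive, because $R\ge1$. Take $\rho$ and $\epsilon$ as in Lemma 6, and take any lift with $M\le n^\mu$ and any simulation chain.

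Let $\nu_\xi$ be the law of $V_\sigma$ under $\mathbb P$, given $\xi_\sigma=\xi$. For each $j$, tile the plane by boxes of scale $\ell_j$. Call a tile *heavy* for $\xi$ if its $\nu_\xi$-mass is at least $n^{-\rho}\sqrt{\ell_j}$. There are at most $n^\rho/\sqrt{\ell_j}$ heavy tiles of scale $\ell_j$, and there are none if $\ell_j>n^{2\rho}$.

Let $G$ be the event that $V_\sigma$ lies in no tile that is heavy for $\xi_\sigma$. Lemma 6 gives $\mathbb P(G)\to1$.

Let $\nu'_\xi$ be $\nu_\xi$ with all heavy tiles removed. A box of scale $\ell\le\ell_j$ meets at most four tiles of scale $\ell_j$. Taking the least such $j$ shows that $\nu'_\xi$ satisfies the hypothesis of Lemma 5 with $\gamma=4n^{-\rho+\epsilon/2}$.

Now define

$$G'=G\cap\{\sigma\le n/2,\ |Y_\sigma|\le\sqrt n,\ W_\sigma\le2\},\qquad F=G'\cap\{S_n=s_n,\ W_{\sigma,n}\le n^3\}.$$

By Markov's inequality, $\mathbb P(G')\ge1/2-o(1)$. Applying Theorem 1 after time $\sigma$, and Markov's inequality to $W_{\sigma,n}$, we obtain

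$$\mathbb P(F)\ge\frac1{C\sqrt n}. \tag{15}$$

On $F$ we have $W_n\le2W_{\sigma,n}$. Both $\mathbb P$ and $Q$ are time-homogeneous, so the Markov property at $\sigma$ and Lemma 5 give

$$\begin{aligned}\mathbb E[\mathbf 1_FW_n]&\le2\sum_\xi\mathbb P(\xi_\sigma=\xi)\sum_{t=0}^n\mathbb E_\xi\big[W_{0,t}\mathbf 1\{W_{0,t}\le n^3\}\nu'_\xi(v_n-V_t)\big]\\&\le Cn^{-\rho+\epsilon/2}\log^2n.\end{aligned} \tag{16}$$

By (5), the Cauchy–Schwarz inequality, (15), and (16),

$$R\ge\frac nC\,\mathbb E[\mathbf 1_F/W_n]\ge\frac nC\,\frac{\mathbb P(F)^2}{\mathbb E[\mathbf 1_FW_n]}\ge\frac{n^{\rho-\epsilon/2}}{C\log^2n}.$$

Let $\epsilon$ tend to $0$, and then let $\rho$ increase to $\rho_1(\mu)$ or $\rho_2(\mu)$. □

*Corollary 1:* For every $c$ allowed in Section II, $R(n,M_n)$ is bounded if $M_n\ge n^{3/2}$. If $R(n,M_n)$ is bounded, then $M_n\ge n^{3/2-o(1)}$. □

*Proof:* Use Lemma 2 with $q=\lfloor\sqrt n/2\rfloor$ for the first claim. The second follows from Theorem 3, since $\rho_1(\mu)>0$ for $\mu<3/2$. □

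For example, with $n$ memory states the least relative second moment is $n^{3/8+o(1)}$ at a rational level and $n^{11/28+o(1)}$ at a level of Roth type.

## IV. Stationary Simulation Markov Chains

The chains of Section III-A start with the clock at zero, whereas the simulation chains in [1] start from their stationary distribution. This difference changes the answer.

*Theorem 4:* Under the assumptions of Section II, suppose that the initial distribution of $Q$ is stationary for $Q$. Then, for large $n$ and every $M$,

$$R\ge\frac1C\sqrt{\frac n{\log(nM)}}. \tag{17}$$

*Proof:* For a word $\boldsymbol x$ over $\Omega$, write $Q(\boldsymbol x)$ for its stationary probability. Call a word $x_0^n$ *good* if $S_n=s_n$ and if every prefix and every suffix $\boldsymbol x$ of it satisfies $Q(\boldsymbol x)\le n^3P_*(\boldsymbol x)$. Each of these $2(n+1)$ inequalities fails with $P_*$-probability at most $n^{-3}$.

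By Theorem 1, the set $G$ of good words has $P_*(G)\ge1/(C\sqrt n)$. Hence $P_0(G)\ge\alpha_n/C$, and the Cauchy–Schwarz inequality gives

$$R\ge\frac{P_0(G)^2}{\alpha_n^2Q(G)}\ge\frac1{CQ(G)}. \tag{18}$$

Extend $Q$ to all integer times. Let $N$ count the $i\in\{1,\dots,n\}$ for which $X_{i-n}^i$ is good. By stationarity, $E_Q[N]=nQ(G)$.

Put $M'=|\Omega|M$ and $m=\lceil10\log(nM')\rceil$. We may assume $m\le n$, since otherwise (17) follows from $R\ge1$. The states with stationary probability below $1/(nM')$ have total probability at most $1/n$. We discard the event that $\xi_0$ is one of them.

If $N\geq1$, let $i_-$ and $i_+$ be the least and the greatest index counted by $N$. Then $\boldsymbol x=X_{i_--n}^0$ is a prefix of a good word, and $\boldsymbol x'=X_0^{i_+}$ is a suffix of one. For any such words and any retained state $\xi$, the Markov property gives

$$Q(\boldsymbol x,\ \xi_0=\xi,\ \boldsymbol x')\le\frac{Q(\boldsymbol x)Q(\boldsymbol x')}{Q(\xi_0=\xi)}\le n^7M'P_*(\boldsymbol x)P_*(\boldsymbol x'). \tag{19}$$

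Given $\boldsymbol x$, an index $i\in[i_-,i_+]$ can be counted only if the $i$th partial sum of $\boldsymbol x'$ takes one prescribed value. Let $N'$ be the number of such coincidences when $\boldsymbol x'$ is drawn from $P_*$.

Cut $\{1,\dots,n\}$ into $m$ intervals of length at most $\lceil n/m\rceil$. By (3), Lemma 4 applies to the coincidences in each interval with $a=C\sqrt{n/m}$. Thus $E[e^{N'/(2a)}]\le2^m$, and so $P_*(N'\ge4am)\le e^{-m}$.

Sum (19) over the words, over $\xi$, and over the at most $n^2$ pairs $(i_-,i_+)$. This yields

$$Q(N\ge4am)\le1/n+n^9M'^2e^{-m}\le2/n.$$

Therefore $nQ(G)\le4am+2\le C\sqrt{nm}$, and (18) gives (17). □

Since the TMC has $R\asymp\sqrt n$, it is optimal within a factor $O(\sqrt{\log n})$ among stationary simulation chains with polynomially many states.

## V. Conclusion

We determined the polynomial order of the least relative second moment of a time-homogeneous simulation Markov chain with $n^\mu$ memory states, for rational levels and for levels of Roth type. The order decreases along two segments, and the first of them distinguishes the two kinds of level. A stationary chain of polynomial size cannot improve the exponent of the TMC.

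For the remaining irrational levels, we have only bounds in the range $1/2<\mu<7/6$. The lower bound of Theorem 3 concerns the likelihood ratio of the lifted chain. It does not cover an estimate that sums the memory out by a filtering computation, although the proof of Theorem 4 does. We also counted only states, and not the work needed to compute the transition probabilities.

## References

[1] K. Nakagawa, "On the optimal Markov chain of IS simulation," *IEEE Trans. Inform. Theory*, vol. 47, no. 1, Jan. 2001.

[2] J. A. Bucklew, P. Ney, and J. S. Sadowsky, "Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains," *J. Appl. Probab.*, vol. 27, pp. 44–59, 1990.

[3] J. H. Blanchet, K. Leder, and P. W. Glynn, "Efficient simulation of light-tailed sums: An old folk song sung to a faster new tune," in *Monte Carlo and Quasi-Monte Carlo Methods 2008*. Berlin: Springer, 2009, pp. 227–248.

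[4] P. Dupuis and H. Wang, "Dynamic importance sampling for uniformly recurrent Markov chains," *Ann. Appl. Probab.*, vol. 15, pp. 1–38, 2005.

[5] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[6] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, pp. 467–473, 1987.

[7] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," in *Proc. 61st IEEE Symp. Foundations of Computer Science*, 2020.

[8] K. F. Roth, "Rational approximations to algebraic numbers," *Mathematika*, vol. 2, pp. 1–20, 1955.

[9] S. V. Nagaev, "Some limit theorems for stationary Markov chains," *Theory Probab. Appl.*, vol. 2, pp. 378–406, 1957.

[10] V. V. Petrov, *Sums of Independent Random Variables*. Berlin: Springer, 1975.

[11] R. Z. Khas'minskii, "On positive solutions of the equation $\mathfrak Au+Vu=0$," *Theory Probab. Appl.*, vol. 4, pp. 309–318, 1959.
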